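\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bw}{\boldsymbol{\omega}}

\title{Local-Polynomial Debiasing in Sparse Strata:\\ The Minimax Exponent for Conditional Independence Testing\\ Given a Categorical and a Scalar Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MixCIT test of Gao, Gan and Ghosal matches exactly on categorical covariates and fits local polynomials in continuous ones. Its reported detection threshold $n^{-1/4}$ corresponds to $n^{-1/2}$ for its dependence measure $\T$, and sparse strata are its first stated limitation. We determine how well any test can do in such strata, for every polynomial order $p\ge1$. Let $X$ be binary, and let $\mathbf Z$ consist of a categorical variable with $L\le n$ levels and one continuous covariate. Suppose that the conditional kernel mean of $Y$ has a bounded derivative of order $s=p+1$ in each stratum, and that the design density is only known to be bounded above and below. We prove that the minimax separation in $\T$ is
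\[
\max\Big\{\big(L/n^2\big)^{\frac{2s}{4s+1}},\ \big(L^{s+2}/n^{s+3}\big)^{\frac{2s}{5s+2}}\Big\},
\]
up to a constant in the upper bound and a factor $n^{o(1)}$ in the lower bound. The second term takes over exactly when the rate reaches $n^{-1/2}$. With $L=n$ the exponent is $2s/(5s+2)$, which stays below $2/5$ however large $s$ is. The upper bound uses a Hankel determinant of divided differences, which removes a polynomial trend and an unknown noise variance with $p+4$ observations, where a product of two independent contrasts needs $2p+4$.

\medskip\noindent\textbf{\textit{Keywords:}} Conditional independence, Sparse strata, Minimax lower bound, Divided differences
\end{abstract}

\section{Introduction}

Consider testing $H_0:Y\indep X\mid\mathbf Z$ from $n$ independent observations when $\mathbf Z$ has both categorical and continuous components. Examples arise whenever one adjusts for a subject, family or site together with a covariate such as age. \citet{mixcit} propose to stratify on the categorical part and to remove smoothing bias within each stratum by a local polynomial of degree $p$. Their population target is
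\begin{equation}\label{eq:T}
\T(P)=\E\,\|\mu_{Y|\mathbf Z,X}-\mu_{Y|\mathbf Z}\|_{\mathcal H}^2,
\end{equation}
where $\mu$ denotes a conditional kernel mean embedding \citep{huang}. For a fixed number of strata they report detection of mixture alternatives with weight $r_n\gg n^{-1/4}$. Along these alternatives $\T\asymp r_n^2$. They leave minimax optimality open, and they observe that with many strata there may be too few neighbors to fit the polynomial.

This raises two questions. How many neighbors does debiasing of order $p$ really require? And when few neighborhoods are that large, can some other test do better by using the small ones? We answer both for one continuous covariate. Nothing below relies on the limit theorems of \citet{mixcit}.

\subsection{Background and Earlier Results}

\textbf{Discrete conditioning.} \citet{canonne} found the sample complexity of conditional independence testing for binary $X$ and $Y$ given a variable with many levels. Their test uses strata with at least four observations, and their lower bounds match the first three moments. There is no trend within a stratum, which is the case $p=0$.

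\textbf{Continuous conditioning.} The rate $n^{-4s/(4s+d)}$ for a squared distance in dimension $d$ goes back to \citet{ingster}. \citet{neykov} obtained minimax rates for conditional independence under smoothness of the conditional laws of both $X$ and $Y$, and \citet{lundborg} treated conditional mean independence. The first term of our rate is of this classical type.

\textbf{Rough designs.} Priors that correlate the design with the regression function appear in \citet{robins}. For variance estimation, \citet{aronow} showed that a design density which is only bounded above and below changes the minimax exponent, and \citet{dobriban} constructed an improved two-scale estimator. \citet{hou} study the role of design smoothness in pointwise treatment effect estimation. We borrow the idea of hiding a signal through a rough design from this literature. These results concern estimation, and we know of no earlier work that gives the second term of our rate.

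\subsection{Approach and Contributions}

Throughout, $X$ is binary, $\mathbf Z$ has $L\le n$ strata and one continuous coordinate, and $s=p+1\ge2$ is an integer. Put
\[
\rho_1=(L/n^2)^{2s/(4s+1)},\qquad \rho_2=(L^{s+2}/n^{s+3})^{2s/(5s+2)} .
\]

\textbf{Contribution 1: The smallest debiased neighborhood.} A quadratic form in the responses is insensitive to unknown noise variances if its diagonal vanishes. Such a form can also annihilate polynomials of degree $p$ if and only if it involves at least $p+4$ distinct covariate values. At $p+4$ it is unique up to scale (Lemma~\ref{lem:min}).

\textbf{Contribution 2: A test for all $L\le n$.} A $U$-statistic built from this form detects $\T\ge C\max(\rho_1,\rho_2)$. It needs neither smoothness nor an estimate of the design density (Theorem~\ref{thm:upper}).

\textbf{Contribution 3: A matching lower bound.} Over design densities bounded above and below, no test improves this rate by a power of $n$ (Theorem~\ref{thm:lower}). The proof covers every way of combining small neighborhoods, including clusters at several scales and statistics of any degree in the responses. With a known design the rate is $\rho_1$ (Proposition~\ref{prop:known}).

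\subsection{Organization}

Section~\ref{sec:stat} gives the model and the statistic. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\section{A Debiased Statistic for Sparse Strata}\label{sec:stat}

\subsection{Model and Population Target}

Let $\mathbf Z=(S,U)\in[L]\times[0,1]$ and $X\in\{-1,1\}$. Fix an integer $s=p+1\ge2$.

\begin{assumption}[Kernel]\label{a1}
$K(y,y')=\langle\phi(y),\phi(y')\rangle$ for a measurable map $\phi$ into the unit ball of a separable Hilbert space $\mathcal H$. There are points $y_+,y_-$ with $\phi(y_+)\ne\phi(y_-)$.
\end{assumption}

\begin{assumption}[Design]\label{a2}
The density $f$ of $(S,U,X)$ with respect to the uniform probability measure satisfies $1/2\le f\le2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a3}
The function $\mu(l,u,x)=\E[\phi(Y)\mid S=l,U=u,X=x]$ is $s$ times continuously differentiable in $u$, and $\|\partial_u^s\mu\|_{\mathcal H}\le1$.
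\end{assumption}

No relation between different strata is assumed. For a finite response with the indicator kernel, Assumption~\ref{a3} is ordinary smoothness of the conditional probabilities. For general kernels it is stronger than the condition of \citet{mixcit}, which concerns $\langle\phi(y),\mu\rangle$ for each $y$.

Write $\Delta(l,u)=\mu(l,u,1)-\mu(l,u,-1)$. Since $\T=\E[\pi(1-\pi)\|\Delta\|^2]$ with $\pi=P(X=1\mid\mathbf Z)\in[1/5,4/5]$,
\begin{equation}\label{eq:equiv}
\T\asymp\|\Delta\|_2^2:=\frac1L\sum_{l=1}^L\int_0^1\|\Delta(l,u)\|^2\,du .
\end{equation}
The \emph{minimax separation} $\T^*(n,L)$ is the infimum of those $\delta>0$ for which some test satisfies
\[
\sup_{P\in H_0}P(\text{reject})+\sup_{P:\,\T(P)\ge\delta}P(\text{accept})\le1/3 .
\]
Both suprema are over laws obeying Assumptions~\ref{a2} and~\ref{a3}.

\subsection{Neighborhoods of Minimal Size}

For distinct reals $u_1,\dots,u_k$, let
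\[
w_i=\prod_{l\ne i}(u_i-u_l)^{-1},\qquad [F]=\sum_iw_iF(u_i).
\]
Thus $[F]$ is the divided difference of $F$.

\begin{lemma}[Minimal neighborhood]\label{lem:min}
Let $p\ge1$. There is a nonzero symmetric $k\times k$ matrix $A$ with zero diagonal such that $\sum_jA_{ij}P(u_j)=0$ for every $i$ and every polynomial $P$ of degree at most $p$ if and only if $k\ge p+4$. For $k=p+4$, every such matrix is a multiple of
\begin{equation}\label{eq:A}
\big(w_iw_j(u_i-u_j)^2\big)_{i,j}.
\end{equation}
\end{lemma}

For scalar responses the quadratic form of \eqref{eq:A} is twice the Hankel determinant $[y]\,[u^2y]-[uy]^2$. For $p=1$ and five equally spaced points, the matrix is proportional to
\[
\begin{pmatrix}0&1&-6&9&-4\\1&0&6&-16&9\\-6&6&0&6&-6\\9&-16&6&0&1\\-4&9&-6&1&0\end{pmatrix}.
\]
Zero-diagonal forms are a standard response to unknown heteroscedasticity; see \citet{kline}.

\subsection{Test Statistic}

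Put $k=p+4=s+3$. Divide the strata into $B=L/h$ bins of width $h$. Cut each bin into $2k$ equal intervals. The $i$th \emph{box} of a bin is its $(2i-1)$th interval, together with the requirement that $X=1$ if $i\le2$ and $X=-1$ if $i>2$.

Suppose that observations $O_1,\dots,O_k$ lie in boxes $1,\dots,k$ of one bin, in this order. Let $A$ be the matrix \eqref{eq:A} for $U_1,\dots,U_k$, scaled so that $A_{12}=1$. The boxes are separated, so the entries of $A$ are bounded by a constant depending only on $s$. Set
\[
G(O_1,\dots,O_k)=B^{k-1}\sum_{i<j}A_{ij}K(Y_i,Y_j),
\]
and set $G=0$ for all other tuples. The statistic $\Gamma_n$ is the average of $G$ over all ordered $k$-tuples of distinct observations. Like MixCIT, it is a sum of kernel values with weights determined by the design.

\section{Minimax Properties}\label{sec:theory}

\subsection{Power of the Test}

\begin{theorem}[Upper bound]\label{thm:upper}
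Suppose Assumptions~\ref{a1}--\ref{a3} hold, $1\le L\le n$ and $n\ge2k$. Let $\rho=\max(\rho_1,\rho_2)$ and $\alpha\in(0,1)$. There are a width $h\asymp\rho^{1/(2s)}$ and constants $C_1,C_2$, depending only on $s$ and $\alpha$, such that the test $\mathbf 1\{\Gamma_n>C_1\rho\}$ has level $\alpha$ and has power at least $1-\alpha$ whenever $\T\ge C_2\rho$.
\end{theorem}

\begin{remark}[Origin of the second term]
When $nh<L$, about $n(nh/L)^{s+2}$ bins contain $s+3$ observations. Each has noise of order one and bias of order $h^{2s}$. Balancing the two gives $\rho_2$. A product of two independent contrasts of order $s$ uses $2s+2$ observations, and the same calculation then gives only $n^{-2s/(6s+1)}$ at $L=n$.
\end{remark}

\subsection{Lower Bound and Detection Threshold}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{a1}, let $s\ge2$ be an integer and $\varepsilon>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le L\le n$,
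\[
\T^*(n,L)\ge\max\{c\rho_1,\ n^{-\varepsilon}\rho_2\}.
\]
The constant $c$ depends only on $s$ and $\|\phi(y_+)-\phi(y_-)\|$, and $n_0$ depends also on $\varepsilon$. The laws used in the proof have a two-valued response, and all derivatives of $\mu$ up to order $s$ are bounded by one.
\end{theorem}

\begin{proposition}[Known design]\label{prop:known}
If the density $f$ in Assumption~\ref{a2} is known, then $\T\ge C\rho_1$ is detectable for all $1\le L\le n$. For $f\equiv1$ this order cannot be improved.
\end{proposition}

With $R=n(L/n)^{4s}$, the two rates are
\begin{equation}\label{eq:R}
\rho_1=n^{-1/2}R^{1/(8s+2)},\qquad\rho_2=n^{-1/2}R^{(s+2)/(10s+4)} .
\end{equation}
They cross at $R=1$, where both equal $n^{-1/2}$. The next statement follows directly.

\begin{corollary}[Range of the threshold $n^{-1/4}$]
In the model of Section~\ref{sec:stat}, let $L=L_n\le n$.
\begin{enumerate}
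\item $\T^*(n,L)=O(n^{-1/2})$ if and only if $L=O(n^{1-1/(4s)})$. In that range $\T^*(n,L)\asymp\rho_1$.
\item If $L\asymp n$, then $\T^*(n,L)=n^{-2s/(5s+2)+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with MixCIT]
The threshold of \citet{mixcit} refers to a fixed mixture direction, whereas $\T^*$ is uniform over a smoothness class. On their scale $\sqrt\T$, a fixed number of strata permits uniform detection at $n^{-2s/(4s+1)}$, which is smaller than $n^{-1/4}$. With strata of bounded expected size and a rough design, no value of $s$ permits uniform detection even at $n^{-1/5}$.
\end{remark}

\subsection{Summary of Exponents}

Table~\ref{tab} lists the exponent $\beta$ in $\T^*=n^{-\beta+o(1)}$.

\begin{table}[h]\centering
\caption{Minimax exponents for binary $X$ and one continuous covariate.}\label{tab}
\begin{tabular}{lcccc}\toprule
Regime & General $s$ & $s=2$ & $s=3$ & $s\to\infty$\\\midrule
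$L$ fixed & $4s/(4s+1)$ & $8/9$ & $12/13$ & $1$\\
$L\asymp n^{1-1/(4s)}$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
$L=n$, known uniform design & $2s/(4s+1)$ & $4/9$ & $6/13$ & $1/2$\\
$L=n$, unknown design & $2s/(5s+2)$ & $1/3$ & $6/17$ & $2/5$\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Sparse strata carry a cost that no modification of MixCIT can remove in this model. That cost is smaller than sample splitting suggests, because each additional polynomial order requires one more neighbor and not two.

The lower bound $\rho_2$ uses rough design densities. \citet{mixcit} assume smooth ones, although their weights do not estimate the density. For smooth unknown designs, our results only place the rate between $\rho_1$ and $\max(\rho_1,\rho_2)$. We also do not determine the factor $n^{o(1)}$, or the exponent for noninteger smoothness, for $L>n$, for continuous $X$, or for several continuous covariates.

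\appendix

\section{Preliminaries on Divided Differences}

For $q$ nodes, $[u^a]=0$ when $a\le q-2$. For $a\ge q-1$, $[u^a]$ is the complete homogeneous symmetric polynomial of degree $a-q+1$ in the nodes. In particular,
\begin{equation}\label{eq:dd}
[u^{q-1}]=1,\qquad[u^q]=u_1+\dots+u_q .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
If $k\ge p+4$, then $(u-u_i)^2P(u)$ has degree at most $k-2$, so its divided difference vanishes. Hence \eqref{eq:A} has the required properties.

Conversely, by a dimension count, the vectors orthogonal to all polynomials of degree at most $p$ are exactly $(w_iQ(u_i))_i$ with $\deg Q\le k-p-2$. So $A_{ij}=w_iw_jQ(u_i,u_j)$ for a symmetric polynomial $Q$ of degree at most $k-p-2$ in each variable. Suppose $k\le p+4$. Then $Q(u,u)$ has degree at most $2(k-p-2)<k$ and has $k$ zeros, so it vanishes. By symmetry, $(u-u')^2$ divides $Q$. Thus $Q=0$ if $k\le p+3$, and $Q$ is a multiple of $(u-u')^2$ if $k=p+4$.
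\end{proof}

\section{Proofs of the Upper Bounds}

Constants in this section depend only on $s$. Take $h=1/(a\lceil\rho^{-1/(2s)}\rceil)$, where $a$ is a large integer fixed in Step 2.

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: Variation within bins.} Let $D_\beta$ be the supremum of $\|\Delta\|$ on bin $\beta$, and let $V_\beta$ be the supremum of $\|\Delta(u)-\Delta(u')\|$ there. Group the bins into blocks of length $\ell=ah$. Taylor's theorem and equivalence of norms on polynomials of degree $s-1$ give, on each block,
\[
\sup\|\Delta\|^2+\ell^2\sup\|\partial_u\Delta\|^2\le C\Big(\ell^{-1}\int_{\rm block}\|\Delta\|^2+\ell^{2s}\Big).
\]
Averaging over blocks,
\begin{equation}\label{eq:reg}
\|\Delta\|_2^2\le\frac1B\sum_\beta D_\beta^2\le C(\|\Delta\|_2^2+\ell^{2s}),\qquad
\frac1B\sum_\beta V_\beta^2\le\frac C{a^2}(\|\Delta\|_2^2+\ell^{2s}).
\end{equation}

\emph{Step 2: Mean.} Condition on the design of a tuple occupying the boxes of bin $\beta$, and put $\Psi=\sum_{i<j}A_{ij}K(Y_i,Y_j)$. Subtract from each $\phi(Y_i)$ the value at $U_i$ of a Taylor polynomial of degree $p$ for $\mu(l,\cdot,-1)$. By Lemma~\ref{lem:min}, this does not change $\Psi$. The resulting vectors are conditionally independent and bounded, with means
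\begin{equation}\label{eq:means}
\Delta(l,U_i)\mathbf 1\{i\le2\}+O(h^s).
\end{equation}
Therefore the conditional mean of $\Psi$ is
\[
\langle\Delta(l,U_1),\Delta(l,U_2)\rangle+O(h^sD_\beta+h^{2s})\ \ge\ \tfrac14D_\beta^2-2V_\beta^2-Ch^{2s}.
\]
Each box has probability between $1/(8kB)$ and $1/(2kB)$. By \eqref{eq:equiv} and \eqref{eq:reg}, fixing $a$ large enough gives
\[
\E\Gamma_n\ge c\T-Ch^{2s}.
\]
Under $H_0$ we have $\Delta=0$, so $|\E\Gamma_n|\le Ch^{2s}$.

\emph{Step 3: Variance.} For $\mathcal J\subset[k]$ of size $j\ge1$, let $G_{\mathcal J}$ be the conditional mean of $G$ given the observations indexed by $\mathcal J$. It is $O(B^{j-1})$, and it vanishes outside an event of probability $O(B^{1-j})$. Hence $\E G_{\mathcal J}^2\le CB^{j-1}$.

For $j=1$ we can do better. The diagonal of $A$ vanishes, so every term of $\Psi$ contains a factor that is averaged and replaced by \eqref{eq:means}. Thus $|G_{\mathcal J}|\le C(D_\beta+h^s)$ on bin $\beta$, and $\E G_{\mathcal J}^2\le C(\T+h^{2s})$ by \eqref{eq:reg}. Hoeffding's variance formula, applied to the symmetrization of $G$, yields
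\[
\operatorname{Var}\Gamma_n\le C\Big(\frac{\T+h^{2s}}n+\frac B{n^2}+\frac{B^{s+2}}{n^{s+3}}\Big).
\]
The definitions of $\rho_1$ and $\rho_2$ show that the last two terms are $O(h^{4s})$. Also $1/n\le\sqrt B/n=O(h^{2s})$. So $\operatorname{Var}\Gamma_n\le C\rho(\T+\rho)$, and Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:known}}

Choose $h$ as above, with $\rho_1$ in place of $\rho$. Use the $U$-statistic with kernel
\[
B\,\mathbf 1\{O_1,O_2\text{ lie in the same bin}\}\,\frac{X_1X_2K(Y_1,Y_2)}{f(S_1,U_1,X_1)f(S_2,U_2,X_2)} .
\]
Its mean is $(4B)^{-1}\sum_\beta\|\bar\Delta_\beta\|^2$, where $\bar\Delta_\beta$ is the average of $\Delta$ on the bin. This is zero under $H_0$, and at least $c\T-Ch^{2s}$ by \eqref{eq:reg}. As in Step 3, the variance is at most $C\{(\T+h^{2s})/n+B/n^2\}$. Chebyshev's inequality gives the upper bound. The lower bound is proved in Appendix~\ref{app:dense}. \qed

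\section{An Off-Diagonal Reduction}

\subsection{Proof Strategy and Statement}

For a two-valued response, the likelihood involves products of regression values at \emph{distinct} observations only. We show that, at distinct observations, a product of two $X$-dependent perturbations can usually be rewritten using products with at most one such factor. The exceptional configurations have probability about $t^{s+2}$, where $t$ is the bandwidth divided by the width of a cell. The coefficients of the rewriting depend on the configuration, in a form that a rough design density can produce. Appendix~\ref{app:lower} turns this into a pair of priors.

Fix an integer $k_0\ge2$. Constants now depend on $s$ and $k_0$. Let $0<t\le1$ and $\eta=t^s$. The symbol $\Lambda$ denotes a quantity of the form $C\log^C(2/t)\ge1$, which may change from line to line. For $0<\sigma\le1$ put
\[
|g|_\sigma=\max_{0\le a\le s}\sigma^a\|g^{(a)}\|_\infty .
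\]
Give $\Omega=[0,1]\times\{-1,1\}$ the uniform probability measure. Write its points as $\omega=(u,x)$, and write $\bw=(\omega_1,\dots,\omega_k)$. Define classes of real $C^s$ functions
\begin{align*}
\mathcal B&=\{b(u):\ \operatorname{supp}b\subset[1/8,7/8],\ |b|_1\le1\},\\
\mathcal V&=\{x\tau(u):\ \operatorname{supp}\tau\subset[1/3,2/3],\ |\tau|_t\le1\}.
\end{align*}
Write $g\odot g'=g\otimes g'+g'\otimes g$. A \emph{symmetric product} is the average, over all permutations of the arguments, of $\prod_{i\le k}g_i(\omega_i)$ with real measurable $|g_i|\le1$.

\begin{proposition}[Reduction]\label{prop:red}
Let $2\le k\le k_0$. There is a symmetric function $\Xi:\Omega^k\to[0,1]$ with $P(\Xi\ne1)\le\Lambda t^{s+2}$ and the following property. For all $v,v'\in\mathcal V$ there is a representation
\begin{equation}\label{eq:red}
\Xi(\bw)\,(\eta v\odot\eta v')(\omega_i,\omega_j)=\int a_\alpha(\bw)\,(b_\alpha\odot c_\alpha)(\omega_i,\omega_j)\,\nu(d\alpha),
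\end{equation}
valid for all $\bw$ and all $i\ne j$. Here $\nu$ is a signed measure of total variation at most $\Lambda$, each $a_\alpha$ is a symmetric product, $b_\alpha\in\mathcal B$, and $c_\alpha\in\mathcal B\cup\eta\mathcal V$.
\end{proposition}

\subsection{An Interpolation Identity}

We identify a function with its values at the nodes, and write $\equiv$ for equality at all pairs of distinct nodes.

\begin{lemma}\label{lem:id}
Let $q\ge4$, and let $u_1,\dots,u_q$ be distinct with sum zero. Put $\beta_j(u)=u^{q-3}+3u_ju^{q-4}$. For all $g,g'\in\mathbb R^q$,
\begin{equation}\label{eq:id}
g\odot g'\equiv\frac12\sum_jw_j\,\beta_j\odot\big\{(u-u_j)^2(g_j'g+g_jg')\big\}+\sum_{i\ne j}w_iw_jg_ig_j'R_{ij}.
\end{equation}
Here $R_{ij}(u,u')$ is a symmetric polynomial. Each of its coefficients is a fixed homogeneous polynomial in the nodes of degree at least four.
\end{lemma}

\begin{proof}
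By bilinearity, take coordinate vectors $g=e_i$ and $g'=e_j$. If $i=j$, both sides are $\equiv0$. Suppose $i\ne j$. Put
\[
\Pi_l(u)=\prod_{m\ne l}(u-u_m),\qquad D_{lm}=(\Pi_l-\Pi_m)\otimes(\Pi_l-\Pi_m).
\]
Since $w_l\Pi_l=e_l$ at the nodes, $e_l\odot e_m\equiv-w_lw_mD_{lm}$. This is a case of the interpolation formula of \citet{chung}. Expanding $\beta_i$ and $\beta_j$ in coordinate vectors gives \eqref{eq:id} with
\[
R_{ij}=-D_{ij}+\tfrac12(u_i-u_j)^2\sum_lw_l\{\beta_j(u_l)D_{il}+\beta_i(u_l)D_{jl}\}.
\]
With $\Pi(u)=\prod_m(u-u_m)$, the polynomial $\Pi_l(u)$ is the value at $\zeta=u_l$ of $(\Pi(u)-\Pi(\zeta))/(u-\zeta)$. So the sum over $l$ is a divided difference of a polynomial in $\zeta$. It follows that $R_{ij}$ is a polynomial in $u,u'$ and the nodes, homogeneous of degree $2q-2$.

It remains to show that its degree in $(u,u')$ is at most $2q-6$. Because the nodes sum to zero,
\[
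D_{lm}=(u_l-u_m)^2\big\{(uu')^{q-2}+(u_l+u_m)(uu')^{q-3}(u+u')\big\}+\text{terms of degree}\le2q-6 .
\]
By \eqref{eq:dd},
\[
[(\zeta-u_i)^2\beta_j(\zeta)]=1,\qquad[(\zeta-u_i)^2(\zeta+u_i)\beta_j(\zeta)]=3u_j-u_i .
\]
The two leading coefficients of $R_{ij}$ are therefore $(u_i-u_j)^2$ times $-1+\frac12+\frac12$ and $-(u_i+u_j)+\frac12(3u_j-u_i)+\frac12(3u_i-u_j)$. Both vanish.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}

\emph{Step 1: Types of configurations.} Choose a smooth even $\psi\ge0$, supported in $\{1/2\le|x|\le2\}$, with $\sum_{a\ge0}\psi(2^ax)=1$ for $0<|x|\le1$. A \emph{type} is a symmetric array $\mathbf d=(d_{ij})_{i\ne j}$ with entries in $\{1,1/2,1/4,\dots\}$. Put
\[
\Xi_{\mathbf d}=\prod_{i<j}\psi\Big(\frac{u_i-u_j}{d_{ij}}\Big),\qquad E_{\mathbf d}=\{\bw:\ d_{ij}/2\le|u_i-u_j|\le2d_{ij}\text{ for all }i<j\}.
\]
Call $\mathbf d$ \emph{good} if the product of $d_{ij}$ over every spanning tree of $[k]$ is at least $t^{s+2}=\eta t^2$. There are at most $\Lambda$ good types, since all their entries are at least $t^{s+2}$. Let $\Xi$ be the sum of $\Xi_{\mathbf d}$ over good types.

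If $\Xi\ne1$, some spanning tree has $\prod|u_i-u_j|\le2^kt^{s+2}$. The $k-1$ differences along a fixed tree have joint density at most one on $[-1,1]^{k-1}$. So this event has probability at most $\Lambda t^{s+2}$.

Fix a good type with $E_{\mathbf d}\ne\emptyset$. The star centered at $j$ gives
\begin{equation}\label{eq:star}
P_j:=\prod_{l\ne j}d_{jl}\ge\eta t^2 .
\end{equation}

\emph{Step 2: Costs.} A family of functions $F_{\bw}(u)$ has \emph{$\sigma$-cost} at most $M$ if, on $E_{\mathbf d}$,
\[
F_{\bw}=\int\prod_{i\le k}g_{i,\alpha}(\omega_i)\,F_\alpha\,\nu(d\alpha),\qquad|g_{i,\alpha}|\le1,\quad|F_\alpha|_\sigma\le1,\quad|\nu|\le M.
\]
Complex values are allowed. The \emph{cost} of a scalar function of $\bw$ is defined in the same way, without $F_\alpha$. Costs are subadditive, and submultiplicative up to a constant. A $\sigma$-cost $M$ implies a $\sigma'$-cost $M$ for $\sigma'\le\sigma$, and a $1$-cost $\sigma^{-s}M$.

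For a fixed $F\in C_c^\infty(\mathbb R)$, Fourier inversion shows that $F((u_i-u_j)/\sigma)$ has cost $O(1)$ and that $F((u-u_j)/\sigma)$ has $\sigma$-cost $O(1)$. Suitable choices of $F$ give three rules.
\begin{itemize}
\item $\Xi_{\mathbf d}$ has cost $O(1)$ on all of $\Omega^k$.
\item $(u_i-u_j)^{\pm1}$ has cost $O(d_{ij}^{\pm1})$. In particular $w_j$, formed from all $k$ points, has cost $O(1/P_j)$.
\item On the range $|u-u_j|\le10k\sigma$, the factor $u-u_j$ agrees with a function of $\sigma$-cost $O(\sigma)$.
\end{itemize}
Fix $\chi_0\in C_c^\infty(1/8,7/8)$ equal to one on $[1/3,2/3]$. We will write $\eta^2v\odot v'$, at distinct points of the configuration, as a sum of boundedly many terms of the forms
\begin{equation}\label{eq:forms}
(\chi_0b)\odot(\chi_0b'),\qquad(\chi_0b)\odot(\eta\varphi v),\qquad(\chi_0b)\odot(\eta\varphi v'),
\end{equation}
with scalar coefficients of cost $O(1)$. Here $b,b'$ have $1$-cost $O(1)$ and $\varphi$ has $t$-cost $O(1)$.

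This suffices. Multiply by $\Xi_{\mathbf d}$, sum over good types and split into real and imaginary parts. Leibniz's rule puts the factors in constant multiples of $\mathcal B$ and $\eta\mathcal V$. Finally, the identity holds at every pair $i\ne j$ and $\Xi$ is symmetric, so we may average the coefficients over permutations of $\bw$. This gives \eqref{eq:red}.

\emph{Step 3: Clusters.} The \emph{clusters} are the connected components of the graph $\{d_{ij}\le t\}$ on $[k]$. Each has diameter at most $2kt$, and different clusters are more than $t/2$ apart. Fix $\chi\in C_c^\infty(-1/2,1/2)$ with $\chi(0)=1$. For a cluster $I$, the function
\[
\varphi_I(u)=1-\prod_{j\in I}\{1-\chi((u-u_j)/t)\}
\]
has $t$-cost $O(1)$. It equals one at the points of $I$ and zero at the other points. So it is enough to treat $\eta^2(\varphi_Iv)\odot(\varphi_{I'}v')$ for each pair of clusters $I,I'$.

Two cases are immediate. If one cluster is a singleton, say $I'=\{j\}$, then $\eta\varphi_{I'}v'$ agrees at all points with $v'(\omega_j)\chi_0\,\eta\varphi_{I'}$. Since $\eta\varphi_{I'}$ has $1$-cost $O(1)$, this is of the form \eqref{eq:forms}. If $I=I'=\{i,j\}$, the expression is $\equiv(v\odot v')(\omega_i,\omega_j)\,(\chi_0\eta\varphi_I)^{\otimes2}$, which is also of that form.

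In the other cases put $J=I\cup I'$. Let $\sigma=t$ if $I=I'$, and let $\sigma=\min_{i\in I,j\in I'}d_{ij}>t$ otherwise. The diameter of $J$ is at most $6k\sigma$. We next reduce to the situation
\begin{equation}\label{eq:key}
P_j\ge8^{-k}\eta\sigma^2\qquad\text{for all }j\in J.
\end{equation}
When $I=I'$, this follows from \eqref{eq:star}.

\emph{Step 4: Two different clusters.} Put $G_j=\prod_{l\ne j}\max(1,\sigma/d_{jl})$. The function
\[
\chi\Big(\frac{u-u_j}\sigma\Big)\prod_{l:\,d_{jl}<\sigma}\frac{u-u_l}{u_j-u_l}
\]
equals one at $u_j$ and zero at the other points. It has $1$-cost $O(\sigma^{-s}G_j)$. Suppose $G_j\le(\sigma/t)^s$ for all $j\in I'$. Summing these functions with coefficients $\eta v'(\omega_j)$ represents $\eta\varphi_{I'}v'$ as $\chi_0b$ with $1$-cost $O(1)$, and we are done. The same applies with $I$ in place of $I'$.

Otherwise some $j\in I'$ has $G_j>(\sigma/t)^s\ge(\sigma/t)^2$. Here we use $s\ge2$. Given $i\in I$, build a spanning tree by joining to $j$ every $l$ with $d_{jl}\le\sigma/8$, and joining all remaining points to $i$. A point $l$ of the first kind is at distance at least $\sigma/4$ from $u_i$, so $d_{il}\ge\sigma/8$. The product over this tree is therefore at most $8^kP_i/G_j$. Since the type is good,
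\[
P_i\ge8^{-k}\eta t^2G_j\ge8^{-k}\eta\sigma^2 .
\]
Exchanging $I$ and $I'$ gives the same bound on $I'$. This proves \eqref{eq:key}.

\emph{Step 5: At least four points.} Suppose $q=|J|\ge4$. Put $\pi(u)=\prod_{l\notin J}(u-u_l)$, and define vectors on $J$ by
\[
g_j=\frac{\varphi_I(u_j)v(\omega_j)}{\pi(u_j)},\qquad g_j'=\frac{\varphi_{I'}(u_j)v'(\omega_j)}{\pi(u_j)} .
\]
Apply Lemma~\ref{lem:id} to the nodes of $J$, centered at their mean, and multiply by $(\chi_0\pi)^{\otimes2}$. Both sides vanish at pairs involving a point outside $J$. Dividing the weights of $J$ by $\pi(u_j)$ turns them into the weights $w_j$ of the whole configuration. We obtain $(\varphi_Iv)\odot(\varphi_{I'}v')$ as a sum of terms of two kinds.

The first kind is
\[
\tfrac12w_j\,v'(\omega_j)\,(\chi_0\pi\beta_j)\odot\{(u-u_j)^2\varphi_Iv\},\qquad j\in I',
\]
or its counterpart with the two clusters exchanged. The polynomial $\pi\beta_j$ has $1$-cost $O(1)$. At the points of the configuration, $(u-u_j)^2\varphi_I$ agrees with a function of $t$-cost $O(\sigma^2)$. After multiplication by $\eta^2$, the term has the form \eqref{eq:forms} with total cost $O(\eta\sigma^2/P_j)$.

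The second kind is
\[
w_iw_j\,v(\omega_i)v'(\omega_j)\,(\chi_0\pi)^{\otimes2}R_{ij},\qquad i\in I,\ j\in I'.
\]
Each centered node has cost $O(\sigma)$, so each coefficient of $R_{ij}$ has cost $O(\sigma^4)$. After multiplication by $\eta^2$, the total cost is $O(\eta^2\sigma^4/(P_iP_j))$. Both costs are $O(1)$ by \eqref{eq:key}.

\emph{Step 6: Three points.} The only case left is $I=I'=J$ with $|J|=3$. Define $\pi,g,g'$ as in Step 5. On three points,
\[
g\odot g'\equiv\sum_{i\ne j}g_ig_j'\{1\odot(e_i+e_j)-1\otimes1\}.
\]
Multiply again by $(\chi_0\pi)^{\otimes2}$. Put $Q_i=\prod_{l\notin J}d_{il}$. Outside points are more than $t/2$ from $J$, and $J$ has diameter at most $4t$. Hence $Q_i\asymp Q_j$ for $i,j\in J$, and $Q_i\ge cP_i/t^2\ge c\eta$.

The coefficient $g_ig_j'$ has cost $O(1/(Q_iQ_j))=O(\eta^{-2})$, which handles $1\otimes1$. For the other terms, write
\[
g_ie_i=g\prod_{l\in J\setminus\{i\}}\frac{u-u_l}{u_i-u_l}.
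\]
The product has $t$-cost $O(t^2Q_i/P_i)$ on the points of $J$, and $g_j'$ has cost $O(1/Q_j)$. After multiplication by $\eta^2$, the term $g_ig_j'\,1\odot e_i$ thus has the form \eqref{eq:forms} with total cost $O(\eta t^2/P_i)=O(1)$. The term with $e_j$ is symmetric. \qed

\section{Proof of the Lower Bound}\label{app:lower}

Identify $y_\pm$ with $\pm1$, and let $m=\E[Y\mid S,U,X]$. Then
\[
\mu=\tfrac12\{\phi(y_+)+\phi(y_-)\}+\tfrac m2\{\phi(y_+)-\phi(y_-)\}.
\]
Assumption~\ref{a3} holds if $|\partial_u^sm|\le1$, and $H_0$ holds if $m$ does not depend on $x$. Fix a nonzero smooth $\tau^*$ supported in $[1/3,2/3]$ with $|\tau^*|_1\le1$.

\subsection{The Classical Term}\label{app:dense}

This is the argument of \citet{ingster}. Take $f\equiv1$ and $h=1/\lceil\rho_1^{-1/(2s)}\rceil$. Compare $m=0$ with the mixture that has
\[
m_\xi=c_0h^s\xi_\beta\,x\,\tau^*((u-u_\beta)/h)
\]
on the bin $\beta$ with left endpoint $u_\beta$, where the $\xi_\beta$ are independent random signs. Every such alternative has $\T\asymp c_0^2\rho_1$. With $B=L/h$ and an independent copy $\xi'$,
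\[
1+\chi^2=\E(1+\langle m_\xi,m_{\xi'}\rangle)^n\le\exp(Cc_0^4n^2h^{4s}/B)\le\exp(Cc_0^4).
\]
A small constant $c_0$ gives $\T^*\ge c\rho_1$.

\subsection{Two Priors on One Cell}

Let $0<H\le1$. Let $\Theta$ consist of the triples $\vartheta=(f,b,v)$ with $f:\Omega\to[3/4,5/4]$ measurable, $b\in\mathcal B$ and $v\in\mathcal V$. Let $\Theta_0$ be the subset with $v=0$, and let $\vartheta^*=(1,0,x\tau^*)$. Put
\[
m_\vartheta=\tfrac14H^s(b+\eta v),\qquad p_\vartheta(\omega,y)=f(\omega)\{1+y\,m_\vartheta(\omega)\},\qquad F(\vartheta)=(p_\vartheta^{\otimes k})_{1\le k\le k_0}.
\]
We regard $F(\vartheta)$ as an element of $\bigoplus_kL^2((\Omega\times\{-1,1\})^k)$, with uniform probability measures. The next proof uses the duality between tests and convex hulls due to \citet{lecam}; see also \citet{polyanskiy}.

\begin{lemma}\label{lem:priors}
There are finitely supported priors $\pi_0$ on $\Theta_0$ and $\pi_1$ on $\Theta$ such that $\pi_1(\{\vartheta^*\})\ge1/\Lambda$ and
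\[
\Big\|\int F\,d(\pi_1-\pi_0)\Big\|^2\le\mathcal E^2:=\Lambda H^{4s}t^{5s+2}.
\]
\end{lemma}

\begin{proof}
Let $0<\gamma\le1/2$, and let $D$ be the distance between the convex sets
\[
\gamma F(\vartheta^*)+(1-\gamma)\operatorname{conv}F(\Theta)\qquad\text{and}\qquad\operatorname{conv}F(\Theta_0).
\]
It suffices to prove $D\le\mathcal E/2$ for some $\gamma\ge1/\Lambda$. We may assume $D>0$.

\emph{Step 1: A separating statistic.} There is a unit vector $T=(T_k)$, with each $T_k$ symmetric, that separates the two sets by $D$. Put $\Phi(\vartheta)=\langle T,F(\vartheta)\rangle-\sup_{\Theta_0}\langle T,F\rangle$ and $M=\sup_\Theta|\Phi|$. Then
\[
\gamma\Phi(\vartheta^*)+(1-\gamma)\inf_\Theta\Phi\ge D .
\]
Since $\Phi\le0$ on $\Theta_0$, it follows that
\begin{equation}\label{eq:sep}
D\le\gamma M,\qquad\inf_\Theta\Phi\ge-2\gamma M,\qquad\sup_{\Theta_0}|\Phi|\le2\gamma M .
\end{equation}
For $(f,b,v)\in\Theta$, the function $Q(\theta)=\Phi(f,b,\theta v)$ is a polynomial of degree at most $k_0$, bounded by $M$ on $[-1,1]$. Hence $|Q''|\le CM$ there, and
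\[
-2\gamma M\le Q(\theta)\le\theta Q'(0)+CM\theta^2 .
\]
Taking $\theta=\pm\sqrt\gamma$ gives
\begin{equation}\label{eq:der}
|Q'(0)|\le C\sqrt\gamma\,M .
\end{equation}

\emph{Step 2: Terms with at most one $X$-dependent factor.} For $0\le r\le k$ define
\[
\Phi_{k,r}(a;c_1,\dots,c_r)=(H^s/4)^r\int T_k(\bw,\mathbf y)\,a(\bw)\prod_{i\le r}y_ic_i(\omega_i).
\]
For symmetric $a$, this is symmetric in $c_1,\dots,c_r$. Up to an additive constant,
\begin{equation}\label{eq:exp}
\Phi(f,b,v)=\sum_{k=1}^{k_0}\sum_{r=0}^k\binom kr\Phi_{k,r}(f^{\otimes k};b+\eta v,\dots,b+\eta v).
\end{equation}
Let $M_j$ be the supremum of $|\Phi_{k,r}(a;c_1,\dots,c_r)|$ over all $k$ and $r$, all symmetric products $a$, and all arguments of which $j$ lie in $\eta\mathcal V$ and the rest in $\mathcal B$.

Given $|g_i|\le1$ and $b_i\in\mathcal B$, substitute
\[
f=\alpha_0+\sum_{i\le k}\alpha_ig_i,\qquad b=\sum_{i\le r}\alpha_i'b_i
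\]
in $\Phi(f,b,0)$. These parameters are admissible when $|\alpha_0-1|\le1/8$, $|\alpha_i|\le1/(8k_0)$ and $|\alpha_i'|\le1/k_0$. The result is a polynomial of bounded degree on a fixed box, so its coefficients are bounded by $C$ times its supremum. The coefficient of $\alpha_1\cdots\alpha_k\alpha_1'\cdots\alpha_r'$ is $\binom krk!\,r!\,\Phi_{k,r}(a;b_1,\dots,b_r)$, where $a$ is the symmetric product of the $g_i$. By \eqref{eq:sep}, $M_0\le C\gamma M$. The same argument applied to $Q'(0)$, with \eqref{eq:der}, gives $M_1\le C\sqrt\gamma M$.

\emph{Step 3: All remaining terms.} Let $j\ge2$, and arrange that $c_1=\eta v$ and $c_2=\eta v'$. By symmetry we can replace $c_1(\omega_1)c_2(\omega_2)$ by $\frac12(\eta v\odot\eta v')(\omega_1,\omega_2)$. Split the integral using $1=\Xi+(1-\Xi)$.

By Cauchy--Schwarz, the part with $1-\Xi$ is at most $H^{2s}\eta^2P(\Xi\ne1)^{1/2}\le\mathcal E$. In the part with $\Xi$, insert \eqref{eq:red}. The product of two symmetric products is an average of symmetric products. Therefore
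\[
M_j\le\Lambda(M_{j-1}+M_{j-2})+\mathcal E .
\]
Iterating at most $k_0$ times, and using \eqref{eq:sep}, \eqref{eq:exp} and Step 2, we find
\[
M\le2\gamma M+C\max_{j\ge1}M_j\le\Lambda_0(\sqrt\gamma M+\mathcal E).
\]
Here $\Lambda_0\ge1$ is of the form $C\log^C(2/t)$ and does not depend on $\gamma$. Take $\gamma=(2\Lambda_0)^{-2}$. Then $M\le2\Lambda_0\mathcal E$, and so $D\le\gamma M\le\mathcal E/2$.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:lower}}

Fix a small $\varepsilon>0$. We prove $\T^*\ge n^{-C\varepsilon}\rho_2$ for large $n$, with $C$ depending only on $s$. Renaming $\varepsilon$ then gives the theorem. If $R\le n^{4s\varepsilon}$, the claim follows from \eqref{eq:R} and Appendix~\ref{app:dense}. Assume $R>n^{4s\varepsilon}$.

\emph{Step 1: Parameters.} Set
\[
k_0=\lceil2/\varepsilon\rceil,\qquad H=1/\lceil n^{1+\varepsilon}/L\rceil,\qquad t^{5s+2}=n^{-1-\varepsilon}H^{-4s}.
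\]
Since $L\le n$, we have $H\asymp n^{-1-\varepsilon}L$. Also $nH^{4s}\ge2^{-4s}$, so $t\le1$ for large $n$. Moreover $\log(2/t)=O(\log n)$.

Divide the strata into $N=L/H$ cells of width $H$, and identify each cell, together with $x$, with $\Omega$. Under hypothesis $i\in\{0,1\}$, draw the parameters of the cells independently from
\[
\tfrac12\pi_i+\tfrac12\delta_{(1,0,0)} .
\]
In the original coordinate, the derivatives of $m$ of orders $0$ to $s$ are bounded by $1/2$. They vanish near the cell boundaries. After normalization, the design density lies in $[3/5,5/3]$. Thus every resulting law satisfies Assumptions~\ref{a2} and~\ref{a3}, and under hypothesis $0$ it satisfies $H_0$.

Under hypothesis $1$, with probability tending to one, at least a fraction $1/\Lambda$ of the cells have parameter $\vartheta^*$. On this event \eqref{eq:equiv} gives
\begin{equation}\label{eq:signal}
\T\ge\frac{c\,(tH)^{2s}}\Lambda=\frac c\Lambda\big(n^{-1-\varepsilon}H^{s+2}\big)^{2s/(5s+2)}\ge n^{-C\varepsilon}\rho_2 .
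\end{equation}

\emph{Step 2: Poisson sampling.} Observe on each cell an independent Poisson process with intensity $\lambda p_\vartheta$, where $\lambda=2n/N\le2n^{-\varepsilon}$. The total count has mean at least $3n/2$, so it exceeds $n$ with probability tending to one. Given the parameters and the count, the points in random order are an i.i.d.\ sample from the normalized law. Any test based on $n$ observations can therefore be run in this experiment, with an additional error $o(1)$.

\emph{Step 3: Distance between the mixtures.} On one cell, let $\mathcal L_\vartheta$ be the likelihood ratio with respect to the parameter $(1,0,0)$, and put $g_\vartheta=p_\vartheta-1$. Then $|g_\vartheta|\le1$ and $\E\,\mathcal L_\vartheta\mathcal L_{\vartheta'}=\exp(\lambda\langle g_\vartheta,g_{\vartheta'}\rangle)$. The null mixture has likelihood ratio at least $1/2$. Hence the chi-squared divergence between the two mixtures on one cell is at most
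\[
\E\Big(\int\mathcal L_\vartheta\,d(\pi_1-\pi_0)\Big)^2=\sum_{k\ge1}\frac{\lambda^k}{k!}\Big\|\int g_\vartheta^{\otimes k}\,d(\pi_1-\pi_0)\Big\|_2^2 .
\]
For $k\le k_0$, expand $(p_\vartheta-1)^{\otimes k}$ and apply Lemma~\ref{lem:priors} to bound the norm by $2^k\mathcal E$. For $k>k_0$ the norm is at most $2$. The divergence on one cell is thus at most $C(\lambda\mathcal E^2+\lambda^{k_0+1})$. Multiplying by $N$ gives
\[
C(n\mathcal E^2+n\lambda^{k_0})\le\Lambda n^{-\varepsilon}+C/n\longrightarrow0 .
\]
The cells are independent, so the total variation distance between the two full mixtures tends to zero, uniformly in $L$. Together with \eqref{eq:signal}, this shows that every test has a sum of errors $1-o(1)$ at separation $n^{-C\varepsilon}\rho_2$. \qed

\end{document}
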